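# Synthetic Learners for the Distribution of Individual Treatment Effects in Stationary Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control learners impute an effect for every treated unit, but their guarantees concern conditional means of these effects. We study the whole distribution of individual effects among the treated, jointly with features and untreated outcomes. The data are $N$ units and $T$ periods, of which only the last is treated. We assume that all variables are bounded, that treatments are independent given unobserved propensities bounded away from zero and one, and that the untreated panel is stationary given the features, effects and propensities. We assume no factor model, mixing condition or independence of outcomes across units, and a unit's effect may be related to the law of its untreated outcomes.

With $n=\min\{N,T\}$, the minimax Wasserstein error for the joint distribution is of order $1/\log n$, and the minimax error for the variance of the effects is of order $n^{-1/2}$. Two explicit learners attain these rates. More generally, the minimax error for the average of any Lipschitz function of the effects is bounded above and below by the modulus of continuity of deconvolution with a known, least favorable error law. The two bounds differ by a logarithm in the effective number of periods and by the support allowed for that law.

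## 1 Introduction

Panel data are widely used to evaluate interventions whose effects differ across units. Shen, Wan, Cai and Song (2022) proposed a general recipe for this setting. They impute each individual treatment effect (ITE) by synthetic control (SC) and regress the imputations on observed features. The output estimates the heterogeneous treatment effect (HTE), which is a conditional mean. Many questions about personalization concern the ITEs themselves. How much of their variation do the features miss? How many units were harmed? Did the gains go to units that would otherwise have done badly?

However, the histogram of imputed effects does not answer these questions. Each imputation contains an error that persists however long the panel is. This error need not be independent of the effect, because units that respond strongly to treatment may also be more volatile or more exposed to the current common shock. Placebo errors from control units therefore cannot simply be deconvolved out. Existing identification results deal with the problem through independence restrictions or a latent variable satisfying rank or completeness conditions.

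**Contributions.** We show that a long pre-treatment history can replace those conditions. All results assume bounded variables, latent ignorability with positivity, and stationarity of the untreated panel given the features, effects and propensities (Section 3). Our contributions are threefold.

First, we show that the joint distribution of features and both potential outcomes among the treated can be estimated, uniformly over this model, from one post-treatment period. To our knowledge, consistency was not previously known under these assumptions.

Second, we construct two learners. The Synthetic Moment Learner (SML) is a closed-form recursion that estimates every fixed joint moment at rate $n^{-1/2}$, where $n=\min\{N,T\}$. The Synthetic Distribution Learner (SDL) solves linear programs and estimates the joint distribution at Wasserstein rate $1/\log n$. We prove matching lower bounds for the variance of the effects and for the distribution.

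Third, we treat every Lipschitz function $\phi$ of the effect. Let $\mathcal R(\phi)$ be the minimax error for its average over the treated, when untreated outcomes lie in $[-b,b]$. After normalizing $\phi$,
$$
\omega_{b-1}\big(\phi,n^{-1/2}\big)\ \lesssim\ \mathcal R(\phi)\ \lesssim\ \omega_b(\phi,\epsilon_*)+\epsilon_*,\qquad \epsilon_*^2=\frac1N+\frac{\log n}{T}.
$$
Here $\omega_b$ is the modulus of continuity of ordinary deconvolution with a known error law on $[-b,b]$. In this worst-case sense, hidden confounding, unknown unit-specific error laws and arbitrary dependence together only reduce the sample size from $N$ to about $\min\{N,T\}$. The estimator behind this last upper bound comes from a minimax argument and is not explicit.

## 2 Related Works

**Mean effects with panel data.** Shen et al. (2022) combine SC (Abadie et al., 2010) with meta-learners under a linear SC model. Levi et al. (2024) and Lan et al. (2025) also estimate conditional mean effects in panels. Arkhangelsky and Hirshberg (2023) study SC under selection on unobservables. Athey and Imbens (2025) and Deaner et al. (2025) study average effects in smooth nonparametric factor models under latent ignorability and positivity. Chen (2023) analyzes SC as an online algorithm and bounds its error on average over treatment dates. We borrow that device, but our target also depends on how the two potential outcomes are coupled.

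**Distributions of individual effects.** Heckman et al. (1997) use deconvolution when gains are independent of untreated outcomes. The closest panel results are those of Bonhomme and Sauder (2011), Arellano and Bonhomme (2012) and Botosaru and Liu (2025). They recover distributions in short panels, with errors conditionally independent of the unit-level coefficients. Carneiro et al. (2003) and Shin (2024) assume that the potential outcomes are independent given a latent variable identified from proxies. Ishimaru (2026) identifies mean effects given a latent variable under completeness conditions, which bounds the ITE variance from below. Callaway (2021) obtains bounds from copula stability.

Our stationarity condition is a version of time homogeneity (Chernozhukov et al., 2013). We impose it on the whole cross-section, so that common shocks are allowed. Unlike the short-panel results, ours need many pre-treatment periods.

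**Technical antecedents.** The link between linear functionals and moduli of continuity is due to Donoho and Liu (1991). Lemma A.2 adapts the duality argument of Polyanskiy and Wu (2019). SML uses the central completion of a contraction (Parrott, 1978; Davis et al., 1982). SDL uses a half-space condition as in Blackwell (1956), and our nonconstructive bound follows the pattern of the minimax proof of calibration (Hart, 2022). The lower bounds use complex products in the manner of Salem and Zygmund (1947) and moment matching as in Cai and Low (2011).

## 3 Problem Formulation

### 3.1 Setup

There are $N$ units and $T=T_0+1$ periods, and $n=\min\{N,T\}\ge3$. Unit $i$ has features $X_i\in[-1,1]^d$, a treatment indicator $D_i$, and untreated outcomes $y_{it}=Y_{it}(0)\in[-b,b]$, where $b\ge2$ is fixed. Its ITE is $\Delta_i=Y_{iT}(1)-Y_{iT}(0)\in[-1,1]$. Any known bounds can be put in this form by rescaling. We observe $X_i$, $D_i$ and
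$$
Y_{it}=y_{it}+D_i\Delta_i\mathbf 1\{t=T\},\qquad t=1,\dots,T.
$$
This equation rules out anticipation and interference. Write $\mathbf y_t=(y_{1t},\dots,y_{Nt})$, let $S=\{i:D_i=0\}$ be the set of controls, and let $m=\sum_iD_i$.

### 3.2 Causal Estimands of Interest

Let $P$ be the empirical distribution of $(X_i,\Delta_i,y_{iT})$ over the treated units. It determines their joint distribution of features and both potential outcomes. We also study its linear functionals
$$
\theta(f,\phi)=\frac1m\sum_{i=1}^N D_i\,f(X_i)\,\phi(\Delta_i,y_{iT}).
$$
Throughout, $f$ is measurable with $|f|\le1$, and all losses are set to zero when $m=0$. We call $\phi:\mathbb R^2\to[-1,1]$ *regular* if it is 1-Lipschitz in each argument.

Let $e_1,\dots,e_N$ be unobserved propensities, and put $U=(X_i,\Delta_i,e_i)_{i\le N}$. Fix $\kappa\in(0,1/2)$.

**Assumption 3.1 (Latent ignorability and positivity).** Given $U$ and $\mathbf y_1,\dots,\mathbf y_T$, the $D_i$ are independent Bernoulli$(e_i)$ variables, and $\kappa\le e_i\le1-\kappa$.

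**Assumption 3.2 (Stationarity).** Given $U$, the blocks $(\mathbf y_1,\dots,\mathbf y_L)$ and $(\mathbf y_{T-L+1},\dots,\mathbf y_T)$ have the same law for every $L\le T$.

Let $\mathcal M$ be the set of all laws satisfying these conditions. Constants $c,C>0$ depend only on $(b,d,\kappa)$ unless a subscript indicates otherwise.

For example, let $y_{it}=g(\alpha_i,\lambda_t,\varepsilon_{it})$ for any bounded measurable $g$. Suppose that $(\lambda_t,\varepsilon_{1t},\dots,\varepsilon_{Nt})_t$ is stationary and independent of the latent types $(\alpha_i)$. Then Assumption 3.2 holds when $X_i$, $\Delta_i$ and $e_i$ are arbitrary functions of $\alpha_i$, which may have any dimension. In particular, selection on gains is allowed.

Assumption 3.2 excludes effects or propensities that respond to the shock of one particular date. Some restriction of this kind is unavoidable. If the $y_{it}$ are independent and uniform on $\{\pm1/2\}$ and treatment is randomized, then $\Delta_i=0$ and $\Delta_i=-2y_{iT}$ generate the same law of the data.

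**Table 1.** Rates in $\mathcal M$.

| Estimand | Upper bound | Lower bound | Learner |
|---|---|---|---|
| Joint distribution $P$, in Wasserstein distance $W_1$ | $1/\log n$ | $1/\log n$ | SDL |
| Variance of the ITE | $n^{-1/2}$ | $n^{-1/2}$ | SML |
| Average of a regular $\phi(\Delta)$ | $\omega_b(\phi,\epsilon_*)+\epsilon_*$ | $\omega_{b-1}(\phi,n^{-1/2})$ | not explicit |

## 4 Methodology

We transform each treated outcome by a unit-specific function $H$, so that $H(\Delta_i+y_{iT})$ can stand in for $\phi(\Delta_i,y_{iT})$ on average. Wherever $y_{it}$ is observed, the error $H(\delta+y_{it})-\phi(\delta,y_{it})$ can be computed for every hypothetical effect $\delta$. We choose the functions so that no fixed weighting of units and hypothetical effects correlates with these errors in many periods. The true effects and propensities define one such weighting, so we never have to estimate them.

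A *sequential rule* assigns a function $H_{it}:\mathbb R\to\mathbb C$ to each cell $(i,t)$. The function may depend only on

- the earlier cross-sections $\mathbf y_1,\dots,\mathbf y_{t-1}$;
- the indicators $D_1,\dots,D_{i-1}$;
- the current outcomes $y_{jt}$ of the controls $j<i$.

Apply the rule to the last $L$ periods, relabeled $1,\dots,L$, and let $H_i^{(L)}$ be the function assigned to cell $(i,L)$. It depends only on observed data. Our estimators have the form
$$
\widehat\theta=\frac1m\sum_{i=1}^ND_if(X_i)\,\frac1T\sum_{L=1}^TH_i^{(L)}(Y_{iT}),\tag{1}
$$
projected onto the disc $\{|z|\le2\}$. We write $\mathrm i$ for the imaginary unit and $A^*$ for the conjugate transpose.

### 4.1 The Synthetic Moment Learner

Let $\zeta:\mathbb R\to[-1,1]$ be measurable. For $\phi(\delta,y)=e^{z\delta}\zeta(y)$ and $H(s)=he^{zs}$, the error is $e^{z\delta}$ times a residual that does not involve $\delta$. A scalar recursion therefore suffices. Moments are recovered as Taylor coefficients in $z$.

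> **Algorithm 1: Synthetic Moment Learner (SML)**
>
> **Input:** the data, $f$, $\zeta$ and an integer $k\ge0$. Set $\Lambda=17\max\{N,T\}$, $J=k+\lceil\log n\rceil$ and $z_l=(6b)^{-1}e^{2\pi\mathrm il/J}$ for $l=1,\dots,J$.
>
> **Step 1. Synthetic control recursion.** For each $z=z_l$, define a sequential rule as follows. At cell $(i,t)$, form the row $u=(R_{is})_{s<t}$, the column $v=(R_{jt})_{j\in S,\,j<i}$ and the matrix $A=(R_{js})_{j\in S,\,j<i,\,s<t}$. Put
> $$h_{it}=uA^*(\Lambda I-AA^*)^{-1}v,\qquad H_{it}(s)=h_{it}e^{zs},\qquad R_{it}=\zeta(y_{it})-h_{it}e^{zy_{it}},$$
> with $h_{it}=0$ if $A$ is empty.
>
> **Step 2. Generating function.** Compute $\widehat\theta(z_l)$ by (1).
>
> **Step 3. Moment.** Return the real part of $k!\,J^{-1}\sum_l z_l^{-k}\,\widehat\theta(z_l)$, clipped to $[-1,1]$.

The row $uA^*(\Lambda I-AA^*)^{-1}$ is a vector of donor weights fitted to past residuals. Lemma A.1 shows that the inverse exists. The last-period residual of a treated unit is never used.

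### 4.2 The Synthetic Distribution Learner

For general $\phi$ we keep one residual for each hypothetical effect on a grid. Given $\epsilon\in(0,1]$ and $B\ge1$, set
$$
\eta=1/\lceil\epsilon^{-3}\rceil,\qquad \mathcal G=\eta\mathbb Z\cap[-1,1],\qquad \mathcal Y=\eta\mathbb Z\cap[-b,b].
$$
Let $[\,\cdot\,]$ denote rounding toward zero on $\eta\mathbb Z$. Let $\mathcal K$ be the polytope of pairs $(H,\xi)$ such that

- $H$ is real and continuous, linear between consecutive points of $\mathcal G+\mathcal Y$, and constant beyond the extreme points;
- $\|H\|_\infty\le B/\epsilon$ and $\operatorname{Lip}(H)\le B/\epsilon^2$;
- $\xi\in[-B\epsilon,B\epsilon]^{\mathcal G}$.

The vector $\xi$ is an allowance for bias. For $y\in\mathcal Y$, define the residual vector
$$
R(H,\xi;y)=\big(H(\delta+y)-\phi(\delta,y)-\xi_\delta\big)_{\delta\in\mathcal G}.
$$

> **Algorithm 2: Synthetic Distribution Learner (SDL)**
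>
> **Input:** the data, $f$, a regular $\phi$, and $B$. Set $\epsilon=n^{-1/14}$.
>
> **Step 1. Synthetic residual.** At cell $(i,t)$, compute
> $$c_{it}=\sum_{j\in S,\,j<i}\Big(\sum_{s<t}R_{is}R_{js}^\top\Big)R_{jt}.$$
>
> **Step 2. Linear program.** Using a fixed tie-breaking rule, choose $(H_{it},\xi_{it})\in\mathcal K$ such that $\langle c_{it},R(H_{it},\xi_{it};y)\rangle\le0$ for all $y\in\mathcal Y$. Put $R_{it}=R(H_{it},\xi_{it};[y_{it}])$.
>
> **Step 3. Estimation.** Return (1) for the sequential rule defined by Steps 1 and 2.

The number of linear programs and their dimensions are polynomial in $N$ and $T$.

To estimate $P$, let $K=\lceil(\log n)/400\rceil$. For $k\in\{-K,\dots,K\}^{d+2}$, let $\chi_k(w)=\exp\{\mathrm i\pi k^\top w/(2b)\}$. Each coefficient $\int\chi_k\,dP$ is a combination of four functionals $\theta(f,\phi)$, in which $f$ is a sinusoid and $\phi(\delta,y)=\cos(s\delta+uy+\alpha)$. Estimate each by applying SDL to $\phi/(1+|s|+|u|)$ with $B=36b\,e^{7b|s|}$ and rescaling. Call the resulting coefficient estimates $\widehat a_k$.

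Finally, let $\widehat P$ minimize $\sum_k|\int\chi_k\,d\widehat P-\widehat a_k|$ over probability measures on a grid of mesh $K^{-(d+4)}$ in $[-b,b]^{d+2}$.

## 5 Theory

We first reduce the analysis of any sequential rule to two deterministic bounds on the control units. We then give rates for the two learners, the comparison with deconvolution, and the minimax rates. All proofs are in the appendix.

**Lemma 5.1 (From controls to treated units).** Let $\phi$ be complex-valued with $|\phi|\le2$ on $[-1,1]\times[-b,b]$. For a sequential rule, put $r_i=e_i/(1-e_i)$ and
$$
Z_{it}=f(X_i)\{H_{it}(\Delta_i+y_{it})-\phi(\Delta_i,y_{it})\}.
$$
Suppose that, for all possible values of $U$, $(y_{it})$ and $(D_i)$,
$$
\frac1{NT}\sum_{t}\Big|\sum_{i\in S}r_iZ_{it}\Big|\le A_1,\qquad \frac1{NT}\sum_t\sum_{i\in S}|Z_{it}|^2\le A_2^2 .
$$
Then, under every law in $\mathcal M$, the estimator (1) satisfies
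$$
\mathbb E|\widehat\theta-\theta(f,\phi)|\le C\big(A_1+A_2N^{-1/2}+N^{-1}\big).
$$

**Theorem 1 (Convergence rate for SML).** Let $\phi(\delta,y)=\delta^k\zeta(y)$, where $\zeta$ is measurable and $|\zeta|\le1$. The output $\widehat\theta$ of Algorithm 1 satisfies
$$
\sup_{\mathcal M}\mathbb E|\widehat\theta-\theta(f,\phi)|\le C_k\,n^{-1/2}.
$$

This covers every fixed joint moment of $P$. Examples are the variance of the ITE and the covariance of the two potential outcomes among the treated.

For probability measures $Q,Q'$ with densities $q,q'$, define the Le Cam distance by
$$
\operatorname{LC}^2(Q,Q')=\frac12\int\frac{(q-q')^2}{q+q'}.
$$
It is equivalent to the Hellinger distance. The *deconvolution modulus* is
$$
\omega_a(\phi,\epsilon)=\sup\Big\{\Big|\iint\phi(\delta,y)\,F(dy)\,(G-G')(d\delta)\Big|:\ \operatorname{LC}(G*F,G'*F)\le\epsilon\Big\}.
$$
The supremum is over laws $G,G'$ on $[-1,1]$ and $F$ on $[-a,a]$. For fixed $F$ and $\phi=\phi(\delta)$, this is the modulus that governs estimation of $\int\phi\,dG$ from $\epsilon^{-2}$ independent draws of $G*F$ when $F$ is known (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

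**Theorem 2 (Convergence rate for SDL).** Let $\phi$ be regular, $\epsilon=n^{-1/14}$, and
$$
B\ge12b\{1+\omega_b(\phi,\epsilon)/\epsilon\}.\tag{2}
$$
Then every linear program in Algorithm 2 is feasible, and $\sup_{\mathcal M}\mathbb E|\widehat\theta-\theta(f,\phi)|\le CB\epsilon$.

Let $\mathcal R(f,\phi)=\inf_{\widehat\theta}\sup_{\mathcal M}\mathbb E|\widehat\theta-\theta(f,\phi)|$, where the infimum is over all estimators.

**Theorem 3 (Comparison with deconvolution).** Let $\phi$ be regular and $\epsilon_*^2=1/N+(\log n)/T$.

(a) For every $f$, we have $\mathcal R(f,\phi)\le C\{\omega_b(\phi,\epsilon_*)+\epsilon_*\}$.

(b) If $\phi$ depends only on $\delta$, then $\mathcal R(1,\phi)\ge c\,\omega_{b-1}(\phi,n^{-1/2})$.

The modulus in (a) describes independent observations with one known error law that is independent of the effects. None of these properties is assumed in $\mathcal M$. Part (b) shows that additional units cannot compensate for a short history. Its proof uses only panels whose periods are exchangeable and whose units are independent and identically distributed given the common shocks.

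**Theorem 4 (Minimax rates).** Let $n\ge n_0(b,d,\kappa)$.

(a) The joint distribution satisfies
$$
\frac c{\log n}\le\inf_{\widetilde P}\sup_{\mathcal M}\mathbb E\,W_1(\widetilde P,P)\le\frac C{\log n},
$$
and the estimator $\widehat P$ of Section 4.2 attains the upper bound. The average positive gain $m^{-1}\sum_iD_i\max\{\Delta_i,0\}$ has the same minimax rate.

(b) The minimax mean absolute error for $\operatorname{Var}_P(\Delta)$ lies between $cn^{-1/2}$ and $Cn^{-1/2}$. SML attains the upper bound.

(c) For every fixed $\gamma\in(0,1)$, an estimator computed from the $\widehat a_k$ has expected distance at most $C_\gamma n^{-c_\gamma}$ from the interval $[P(\Delta\le-\gamma),\,P(\Delta<0)]$, uniformly over $\mathcal M$.

Thus the share of harmed units can be learned at a polynomial rate if harms smaller than a fixed $\gamma$ may be counted either way.

## 6 Discussions

Under boundedness and Assumptions 3.1 and 3.2, one treated period and a long history suffice to learn the joint distribution of potential outcomes among the treated. For integrated outcomes, the learners can be applied to first differences, provided these satisfy the assumptions. The last observed difference is the untreated difference plus $D_i\Delta_i$, so the effects are unchanged.

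Several limitations remain. First, we exclude selection on recent shocks. Our model is therefore not nested with that of Shen et al. (2022), whose ignorability condition involves lagged outcomes. Second, we make no claim about effects on the controls. Third, the rates are worst-case statements with unoptimized constants, and we report no numerical study. Finally, we do not know whether the logarithm in Theorem 3(a) is necessary, or whether an efficient algorithm attains that bound for every $\phi$.

## Appendix A: Proofs

We use the following case of Sion's (1958) minimax theorem. Suppose $\Psi(x,y)$ is convex and continuous in $x$ on a convex set, and affine and continuous in $y$ on a compact convex set. Then $\inf_x\max_y\Psi=\max_y\inf_x\Psi$.

With $\psi=(q-q')/(q+q')$ and $\bar Q=(Q+Q')/2$, we have $\operatorname{LC}^2(Q,Q')=\int\psi^2d\bar Q$. We also use the elementary inequalities
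$$
\operatorname{LC}^2\le\tfrac12\|Q-Q'\|_1\le\operatorname{LC},\qquad
\tfrac12\int(\sqrt q-\sqrt{q'})^2\le\operatorname{LC}^2\le\int(\sqrt q-\sqrt{q'})^2.\tag{3}
$$

### A.1 Proof for Lemma 5.1

By Assumption 3.1, $D=(D_i)$ is independent of the untreated panel given $U$. By Assumption 3.2, $(U,D)$ together with the last $L$ cross-sections therefore has the same law as $(U,D)$ together with the first $L$. Hence
$$
\sum_iD_if(X_i)\{H_i^{(L)}(Y_{iT})-\phi(\Delta_i,y_{iT})\}\ \overset d=\ \sum_iD_iZ_{iL}.
$$
Chebyshev's inequality, applied given $U$, yields $\Pr(m<\kappa N/2)\le4/(\kappa N)$. Projection does not increase the error and keeps it at most 4. Thus
$$
\mathbb E|\widehat\theta-\theta|\le\frac2{\kappa NT}\sum_t\mathbb E\Big|\sum_iD_iZ_{it}\Big|+\frac{16}{\kappa N}.
$$
Now decompose
$$
\sum_iD_iZ_{it}=\sum_{i\in S}r_iZ_{it}+M_t,\qquad M_t=\sum_i\frac{D_i-e_i}{1-e_i}Z_{it}.
$$
Given $U$ and the untreated panel, $Z_{it}$ depends only on $D_1,\dots,D_{i-1}$. So $M_t$ is a sum of martingale differences, and
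$$
\mathbb E|M_t|^2=\mathbb E\sum_ir_i|Z_{it}|^2=\mathbb E\sum_{i\in S}\frac{r_i}{1-e_i}|Z_{it}|^2\le\kappa^{-2}\,\mathbb E\sum_{i\in S}|Z_{it}|^2 .
$$
By Cauchy–Schwarz, $(NT)^{-1}\sum_t\mathbb E|M_t|\le A_2/(\kappa\sqrt N)$. The lemma follows. ∎

### A.2 Proof for Theorem 1

**Lemma A.1.** For every bounded array $(y_{it})$ as in Section 3 and every $S$, the recursion in Algorithm 1 is well defined. The matrix $R=(R_{it})_{i\in S,\,t\le T}$ satisfies $\|R\|_{\rm op}^2<\Lambda$, and each of its rows has squared norm at most $25T/3$.

*Proof.* Control rows do not depend on treated rows, so relabel the controls $1,\dots,|S|$. Let $R^{(i,t)}$ be the upper-left $i\times t$ block of $R$, and put
$$
\Gamma_{i,t}=\begin{pmatrix}I_i&R^{(i,t)}/\sqrt\Lambda\\ R^{(i,t)*}/\sqrt\Lambda&I_t\end{pmatrix}.
$$
This matrix is positive definite exactly when $\|R^{(i,t)}\|_{\rm op}^2<\Lambda$.

**Step 1: Schur complements.** Suppose $\Gamma_{i-1,t-1}\succ0$. By block inversion, its Schur complement in $\Gamma_{i,t}$ is
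$$
\begin{pmatrix}\alpha_{it}&g_{it}/\sqrt\Lambda\\ \bar g_{it}/\sqrt\Lambda&\beta_{it}\end{pmatrix},
$$
where, in the notation of Algorithm 1,
$$
g_{it}=R_{it}+h_{it},\qquad \alpha_{it}=1-u(\Lambda I-A^*A)^{-1}u^*,\qquad \beta_{it}=1-v^*(\Lambda I-AA^*)^{-1}v.
$$
The same formulas define $\alpha_{i,T+1}$ and $\beta_{|S|+1,t}$, and $\alpha_{i1}=\beta_{1t}=1$. The matrix subtracted in forming the Schur complement is positive semidefinite. Together with the formulas, this gives
$$
|h_{it}|^2\le\Lambda(1-\alpha_{it})(1-\beta_{it}),\qquad \|u\|^2\le\Lambda(1-\alpha_{it}),\qquad\|v\|^2\le\Lambda(1-\beta_{it}).\tag{4}
$$
If $\Gamma_{i,t}\succ0$, eliminating one more coordinate gives
$$
\alpha_{i,t+1}=\alpha_{it}-\frac{|g_{it}|^2}{\Lambda\beta_{it}},\qquad \beta_{i+1,t}=\beta_{it}-\frac{|g_{it}|^2}{\Lambda\alpha_{it}}.\tag{5}
$$

**Step 2: The size of $g_{it}$.** We have $g_{it}=\zeta(y_{it})+(1-e^{zy_{it}})h_{it}$ and $|1-e^{zy_{it}}|\le e^{1/6}-1<1/5$. Using also $|h_{it}|\le|g_{it}|+|R_{it}|$, we obtain
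$$
|g_{it}|\le1+|h_{it}|/5,\qquad |g_{it}|^2\le(25+|R_{it}|^2)/8.\tag{6}
$$

**Step 3: Induction.** We show, in lexicographic order of $(i,t)$, that $\Gamma_{i,t}\succ0$ and $\alpha_{i,t+1},\beta_{i+1,t}\ge1/2$.

The earlier cells give $\Gamma_{i-1,t-1}\succ0$ and $\alpha_{it},\beta_{it}\ge1/2$. By (4) and (6), $|g_{it}|\le1+\sqrt\Lambda/10<\sqrt\Lambda/2$. The Schur complement is therefore positive definite, and so is $\Gamma_{i,t}$.

Let $E=\Lambda(1-\alpha_{i,t+1})$. Applying (5), (6) and the row bound in (4), in that order,
$$
E=\sum_{s\le t}\frac{|g_{is}|^2}{\beta_{is}}\le\frac{25t+\sum_{s\le t}|R_{is}|^2}4\le\frac{25t+E}4 .
$$
Thus $\sum_{s\le t}|R_{is}|^2\le E\le25t/3\le\Lambda/2$, and $\alpha_{i,t+1}\ge1/2$. The same argument down column $t$ gives $\beta_{i+1,t}\ge1/2$. This completes the induction.

The matrices $A$ used in treated rows are blocks of $R$, so those rows are well defined too. ∎

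Now fix $z=z_l$, and let $\theta(z)$ be the estimand for $\phi(\delta,y)=e^{z\delta}\zeta(y)$. In Lemma 5.1 we have $Z_{it}=-f(X_i)e^{z\Delta_i}R_{it}$. By Lemma A.1 and Cauchy–Schwarz, we may take $A_2=C$ and
$$
A_1=C\sqrt{\Lambda/(NT)}\le Cn^{-1/2}.
$$
Hence $\mathbb E|\widehat\theta(z)-\theta(z)|\le Cn^{-1/2}$.

Write $\theta(z)=\sum_{j\ge0}\theta_jz^j/j!$, where $|\theta_j|\le1$ and $\theta_k$ is the target. Since $J>k$,
$$
\Big|\frac{k!}J\sum_lz_l^{-k}\theta(z_l)-\theta_k\Big|\le\sum_{j\ge1}\frac{k!\,(6b)^{-jJ}}{(k+jJ)!}\le\frac2n .
$$
The total expected error is at most $Ck!(6b)^kn^{-1/2}+2/n$. ∎

### A.3 Proof for Theorem 2

**Lemma A.2.** Let $\phi$ be regular, let $\epsilon\in(0,1]$, and let $B$ satisfy (2). For every law $F$ on $\mathcal Y$ there is $(H,\xi)\in\mathcal K$ such that, when $y\sim F$, each coordinate of $R(H,\xi;y)$ has mean zero and second moment at most $4B^2$.

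*Proof.* Put $B_1=B/4$ and $I=[-1-\epsilon,1+\epsilon]$. Write $\phi_F(\delta)=\int\phi(\delta,y)F(dy)$ and $H_F(\delta)=\int H(\delta+y)F(dy)$.

**Step 1: A bound for laws on $I$.** Let $G,G'$ be laws on $I$ with $\operatorname{LC}(G*F,G'*F)\le\epsilon$. Divide effects and errors by $1+\epsilon$. This preserves the distance, moves effects by at most $\epsilon$, and moves errors by at most $b\epsilon$. Hence
$$
\Big|\int\phi_F\,d(G-G')\Big|\le\omega_b(\phi,\epsilon)+2(1+b)\epsilon\le B_1\epsilon.
$$
Shrinking two laws toward their midpoint multiplies both the left side and the distance by the same factor. Therefore all laws $G,G'$ on $I$ satisfy
$$
\Big|\int\phi_F\,d(G-G')\Big|\le B_1\max\{\epsilon,\operatorname{LC}(G*F,G'*F)\}.\tag{7}
$$

**Step 2: Duality.** For continuous $H$ with $\|H\|_\infty\le B_1/\epsilon$ and laws $G,G',G''$ on $I$, define
$$
\Psi=\int(\phi_F-H_F)\,d(G-G')+\frac\epsilon{B_1}\int(H^2)_F\,dG''.
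$$
Fix the three laws. Let $\psi$, $\bar Q$ and $\ell=\operatorname{LC}(Q,Q')$ correspond to $Q=\frac12(G+G'')*F$ and $Q'=\frac12(G'+G'')*F$. Then $(G-G')*F=4\psi\bar Q$ and $G''*F\le2\bar Q$. By (7), the choice $H=(B_1/\epsilon)\psi$ gives
$$
\Psi\le2B_1\max\{\epsilon,\ell\}-4B_1\ell^2/\epsilon+2B_1\ell^2/\epsilon\le2B_1\epsilon .
$$
Continuous functions bounded by 1 approximate $\psi$ in $L^2(\bar Q)$, so $\inf_H\Psi\le2B_1\epsilon$.

The set of triples of laws is weakly compact. The minimax theorem thus gives one continuous $H$ with $\Psi\le3B_1\epsilon$ for all triples. Taking point masses shows that, on $I$, the oscillation of $\phi_F-H_F$ is at most $3B_1\epsilon$ and $(H^2)_F\le3B_1^2$.

**Step 3: Centering and smoothing.** Add to $H$ the constant $\phi_F(0)-H_F(0)$, whose absolute value is at most $1+\sqrt3B_1\le2B_1$. Then average $H$ over shifts in $[-\epsilon,\epsilon]$. The resulting function satisfies $\|H\|_\infty\le B/\epsilon$ and $\operatorname{Lip}(H)\le B/\epsilon^2$. On $[-1,1]$ it also satisfies
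$$
|H_F-\phi_F|\le3B_1\epsilon+\epsilon\le B\epsilon,\qquad (H^2)_F\le(2+\sqrt3)^2B_1^2\le B^2.
$$
Interpolate its values on $\mathcal G+\mathcal Y$, and take $\xi_\delta=H_F(\delta)-\phi_F(\delta)$. Each residual coordinate is then centered, with variance at most $(B+1)^2\le4B^2$. ∎

Consider any sequential rule with values in $\mathcal K$, and write $R_{it}=R(H_{it},\xi_{it};[y_{it}])$. The definition of $\mathcal K$ and $\eta\le\epsilon^3$ give
$$
\|R_{it}\|_\infty\le3B/\epsilon,\qquad \big|Z_{it}-f(X_i)R_{it}([\Delta_i])\big|\le5B\epsilon,\qquad M:=|\mathcal G|\le5\epsilon^{-3}.\tag{8}
$$

**Feasibility.** For any vector $c$, the minimax theorem and Lemma A.2 give
$$
\min_{\mathcal K}\max_{y\in\mathcal Y}\langle c,R(H,\xi;y)\rangle=\max_F\min_{\mathcal K}\int\langle c,R(H,\xi;y)\rangle\,F(dy)\le0 .
$$

**Error bound.** Let $V=3B\sqrt M/\epsilon$, so that $\|R_{it}\|_2\le V$. Stack the vectors $R_{it}$, $i\in S$, into column $t$ of a matrix $\mathbf R$. Then
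$$
\|\mathbf R\|_{\rm op}^4\le\sum_{s,t}\Big(\sum_{i\in S}\langle R_{is},R_{it}\rangle\Big)^2
\le V^4(N^2T+NT^2)+4\sum_t\sum_{i\in S}\langle c_{it},R_{it}\rangle .
$$
To see the second inequality, expand the square into terms indexed by $(j,i,s,t)$. The terms with $s=t$ or $j=i$ contribute at most $V^4(N^2T+NT^2)$. The others sum to four times the sum over $j<i$ and $s<t$, which is the last term.

That term is nonpositive by Step 2 of the algorithm. So $\|\mathbf R\|_{\rm op}\le CV\sqrt{NT}\,n^{-1/4}$.

Apply $\mathbf R^\top$ to the vector whose block $i$ has the single nonzero entry $r_if(X_i)$ at coordinate $[\Delta_i]$. This vector has norm at most $\sqrt N/\kappa$. By (8) and Cauchy–Schwarz, Lemma 5.1 applies with
$$
A_1=CB\big(\epsilon^{-5/2}n^{-1/4}+\epsilon\big),\qquad A_2=8B/\epsilon.
$$
For $\epsilon=n^{-1/14}$, the resulting bound is $CB\epsilon$. ∎

### A.4 Proof for Theorem 3(a)

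Take $\epsilon=\epsilon_*$, which lies in $[n^{-1/2},1]$, and choose $B$ with equality in (2).

**Step 1: A finite game.** For arrays $y\in\mathcal Y^{N\times T}$, a sequential rule has finitely many possible inputs
$$
\big(i,\ t,\ \mathbf y_1,\dots,\mathbf y_{t-1},\ S\cap\{1,\dots,i-1\},\ (y_{jt})_{j\in S,\,j<i}\big).
$$
The rules $\pi$ with values in $\mathcal K$ thus form a compact convex set, and each $R_{it}$ is affine in $\pi$. Put $\lambda=\epsilon/(3B)$ and
$$
\ell(\pi,y)=\max_{S,a,\delta,\sigma}\ \sum_t\sum_{i\in S}(x_{it}+x_{it}^2),\qquad x_{it}=\lambda\sigma_ta_iR_{it}(\delta_i).
$$
The maximum is over $S\subseteq\{1,\dots,N\}$, $a\in\{\pm1\}^N$, $\delta\in\mathcal G^N$ and $\sigma\in\{\pm1\}^T$. The residuals are those produced by $\pi$ with control set $S$. There are $(4M)^N2^T$ choices, and $\ell$ is convex and continuous in $\pi$.

**Step 2: A reply to any prior.** Let $y$ have an arbitrary law. For each input, let $F$ be the conditional law of $y_{it}$ given the outcomes listed in that input. Play the element of $\mathcal K$ given by Lemma A.2. On inputs of probability zero, play anything.

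Fix $(S,a,\delta,\sigma)$, and order the cells first by $t$ and then by $i\in S$. The listed outcomes generate an increasing filtration, and each input determines the residuals of all earlier cells. So the $x_{it}$ are martingale differences with $|x_{it}|\le1$ and conditional second moments at most $\epsilon^2$. Since $e^{x+x^2}\le1+x+Cx^2$ on $[-1,1]$,
$$
\mathbb E\exp\Big\{\sum_t\sum_{i\in S}(x_{it}+x_{it}^2)\Big\}\le e^{CNT\epsilon^2}.
$$
Bound the maximum of the exponentials by their sum and apply Jensen's inequality. Since $M\le5n^{3/2}$,
$$
\mathbb E\,\ell(\pi,y)\le N\log(4M)+T\log2+CNT\epsilon^2\le CNT\epsilon^2 .
$$

**Step 3: One rule for all arrays.** By the minimax theorem, a single rule satisfies $\ell(\pi,y)\le CNT\epsilon^2$ for every array $y$. Maximizing over $\sigma$ gives, for all $y,S,a,\delta$,
$$
\frac1{NT}\sum_t\Big|\sum_{i\in S}a_iR_{it}(\delta_i)\Big|\le CB\epsilon,\qquad\frac1{NT}\sum_t\sum_{i\in S}R_{it}(\delta_i)^2\le CB^2 .
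$$
By convexity, the first bound extends to $a\in[-1,1]^N$.

Run this rule on the rounded outcomes, and take $a_i=\kappa r_if(X_i)$ and $\delta_i=[\Delta_i]$. By (8), Lemma 5.1 applies with $A_1=CB\epsilon$ and $A_2=CB$. The error is at most $CB\epsilon\le C\{\omega_b(\phi,\epsilon_*)+\epsilon_*\}$. ∎

### A.5 Proof for Theorem 3(b)

**Lemma A.3.** Let $G,G'$ be laws on $[-1,1]$ and $F$ a law on $[-b+1,b-1]$, with $\operatorname{LC}(G*F,G'*F)\le n^{-1/2}$. Put $\bar G=(G+G')/2$, $\nu=(G-G')/2$ and $c_0=(1-2\kappa)/3$. There are laws $\mathbb P_h\in\mathcal M$, $h=\pm1$, with the following properties.

1. The $D_i$ are independent Bernoulli$(1/2)$. Given $D$, the effects of the treated units are independent with law $\bar G-hc_0\nu$.
2. The two laws of the observed data have overlap $\int\min\{d\mathbb P_{1}^{\rm obs},d\mathbb P_{-1}^{\rm obs}\}\ge1/8$.

*Proof.* Set $X_i=0$ throughout.

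**Case $n=N$.** Let $e_i=1/2$. Draw all $y_{it}$ from $F$ and all $\Delta_i$ from $\bar G-hc_0\nu$, independently. By (3), the Hellinger affinity for one unit's data is at least $1-1/(2N)$. The affinity for the sample is thus at least $1/2$. The overlap is at least half the squared affinity, hence at least $1/8$.

**Case $n=T$.** We proceed in three steps.

**Step 1: Construction.** Let $\bar F=\bar G*F$, and write $\nu*F=\psi\bar F$ and $\nu=\rho\bar G$. Then $|\rho|\le1$ and $\int\psi^2d\bar F\le1/T$. For $s=\pm1$, define the complex measure
$$
\mu_s=(\bar G+\mathrm is\nu)*F=(1+\mathrm is\psi)\bar F,
$$
which has total mass one. Let $F_0=\sqrt{1+\psi^2}\,\bar F/z_0$, where $z_0\le1+1/(2T)$ is the normalizing constant. This is a law on $[-b,b]$.

For $\sigma\in\{\pm1\}^T$, define two measures for $(\delta,y_1,\dots,y_T)$:
$$
Q=\bar G\otimes F_0^{\otimes T},\qquad \Sigma_{h,\sigma}=\operatorname{Im}\big\{(\bar G-\mathrm ih\nu)\otimes\mu_{\sigma_1}\otimes\cdots\otimes\mu_{\sigma_T}\big\}.
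$$
The signed measure $\Sigma_{h,\sigma}$ has first marginal $-h\nu$, and hence total mass zero. Its density with respect to $Q$ is
$$
q_{h,\sigma}=z_0^T\operatorname{Im}\Big\{(1-\mathrm ih\rho(\delta))\prod_{t=1}^T\frac{1+\mathrm i\sigma_t\psi(y_t)}{\sqrt{1+\psi(y_t)^2}}\Big\},\qquad|q_{h,\sigma}|\le\sqrt2\,e^{1/2}<3 .
$$
So $Q+c_0\Sigma_{h,\sigma}$ is a probability measure.

Draw the common shocks $\sigma$ uniformly. Given $\sigma$, generate the units independently. Draw $D_i$ from Bernoulli$(1/2)$. Then draw $(\Delta_i,y_{i1},\dots,y_{iT})$ from $Q$ if $D_i=0$, and from $Q+c_0\Sigma_{h,\sigma}$ if $D_i=1$. Property 1 follows.

**Step 2: Membership in $\mathcal M$.** Let $q_i$ be the value of $q_{h,\sigma}$ at unit $i$. By Bayes' rule, given $\sigma$ and all effects and untreated outcomes, the $D_i$ are independent with success probabilities
$$
e_i=\frac{1+c_0q_i}{2+c_0q_i}\in[\kappa,1-\kappa].
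$$
Since $U$ contains the $e_i$, Assumption 3.1 follows by iterated conditioning.

Now apply the same permutation of dates to $\sigma$ and to the untreated panel. This preserves the joint law of $(\sigma,\Delta,y)$ and leaves every $e_i$ unchanged. The cross-sections are therefore exchangeable given $U$, which implies Assumption 3.2.

**Step 3: Indistinguishability.** The law of a control's data does not depend on $h$ or $\sigma$. A treated unit reveals $(y_1,\dots,y_{T-1},\delta+y_T)$. When $\sigma_T=h$, the image of $\Sigma_{h,\sigma}$ under this map is
$$
\operatorname{Im}\big\{\mu_{\sigma_1}\otimes\cdots\otimes\mu_{\sigma_{T-1}}\otimes\big[(\bar G-\mathrm ih\nu)*(\bar G+\mathrm ih\nu)*F\big]\big\}.
$$
The measure in brackets equals $(\bar G*\bar G+\nu*\nu)*F$, which does not depend on $h$. Thus the law of the data under $\mathbb P_h$, given $\sigma_T=h$, is the same for both values of $h$. That event has probability $1/2$, so the overlap is at least $1/2$. ∎

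By property 2, any estimator and any constants $\theta_1,\theta_{-1}$ satisfy
$$
\max_h\mathbb E_h|\widehat\theta-\theta_h|\ge|\theta_1-\theta_{-1}|/16.\tag{9}
$$

Let $s$ be the oscillation of $\phi$ on $[-1,1]$. We may assume that $\widehat\theta$ takes values in $\phi([-1,1])$. Put $\theta_h=\int\phi\,d(\bar G-hc_0\nu)$. By property 1, replacing the loss $|\widehat\theta-\theta(1,\phi)|$ by $|\widehat\theta-\theta_h|$ changes its expectation by at most $Cs/\sqrt N$, including the contribution of $\{m=0\}$. Taking the supremum over $G,G',F$ in (9) gives
$$
\mathcal R(1,\phi)\ge\frac{c_0}{16}\,\omega_{b-1}(\phi,n^{-1/2})-\frac{Cs}{\sqrt N}.\tag{10}
$$

To remove the last term, consider one more law in $\mathcal M$. Let $e_i=1/2$, let the $y_{it}$ be uniform on $[-2,2]$, and let $\Delta_i$ be a maximizer or a minimizer of $\phi$ on $[-1,1]$ with equal probability, all independently. The number $J$ of treated units with $|Y_{iT}|\le1$ is Binomial$(N,1/4)$. Given the data and all other effects, the effects of these $J$ units remain independent and equally likely to take either value.

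The target is then a known constant plus $s/(2m)$ times a sum of $J$ random signs. Khintchine's inequality gives
$$
\mathcal R(1,\phi)\ge cs\,\mathbb E\sqrt J/N\ge cs/\sqrt N.
$$
Adding a suitable constant multiple of this inequality to (10) proves the claim. ∎

### A.6 Proof for Theorem 4

**Lemma A.4.** If $\phi(\delta,y)=\cos(s\delta+uy+\alpha)$, then $\omega_b(\phi,\epsilon)\le2\epsilon\,e^{7b|s|}$.

*Proof.* Take $G,G',F$ as in the definition of $\omega_b$. Put
$$
g_1(z)=\int e^{z\delta}\,d(G-G'),\qquad g_2(z)=\int e^{zy}\,dF.
$$
It suffices to bound $|g_1(\mathrm is)|$ for $s\ne0$. By (3), $|g_1(z)g_2(z)|\le2\epsilon e^{(b+1)|z|}$. Also $|g_2(z)|\le e^{b|z|}$ and $g_2(0)=1$.

Consider the circle of radius $\varrho=2|s|$ with normalized arc length. The Poisson kernel $p$ for the point $\mathrm is$ has mean one and is at most 3. The function $b\varrho-\log|g_2|$ is nonnegative on this circle, and its mean is at most $b\varrho$ by Jensen's formula. Hence $-\int p\log|g_2|\le2b\varrho$. Subharmonicity now gives
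$$
\log|g_1(\mathrm is)|\le\int p\log|g_1g_2|-\int p\log|g_2|\le\log(2\epsilon)+(3b+1)\varrho .
$$
Finally, $6b+2\le7b$. ∎

**Upper bound in (a).** By Lemma A.4, the choice of $B$ in Section 4.2 satisfies (2). The frequencies used there obey $7b|s|\le11K$. Theorem 2 therefore gives
$$
\mathbb E\Big|\widehat a_k-\int\chi_k\,dP\Big|\le CKe^{11K}n^{-1/14}\le Cn^{-1/25}.\tag{11}
$$

Let $g$ be 1-Lipschitz on $[-b,b]^{d+2}$ with $g(0)=0$. Extend it by reflection to a Lipschitz function of period $4b$ in each coordinate. By Jackson's theorem, it is uniformly within $C/K$ of a polynomial $\sum_{\|k\|_\infty\le K}g_k\chi_k$ with $|g_k|\le C$. Kantorovich duality then gives
$$
W_1(\widehat P,P)\le\frac CK+C\sum_k\Big|\int\chi_k\,d(\widehat P-P)\Big|.
$$
Rounding $P$ to the grid changes each of the $(2K+1)^{d+2}$ coefficients by at most $CK^{-(d+3)}$. By the definition of $\widehat P$, the last sum is thus at most $C/K+2\sum_k|\widehat a_k-\int\chi_k\,dP|$. With (11),
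$$
\mathbb E\,W_1(\widehat P,P)\le C/K+CK^{d+2}n^{-1/25}\le C/\log n .
$$
The same bound holds for the plug-in estimate of the average positive gain.

**Lower bound in (a).** Let $\phi(\delta)=\min\{\max\{\delta,0\},1\}$. This function is 1-Lipschitz and equals $(|\delta|+\delta)/2$ on $[-1,1]$. It suffices to bound $\mathcal R(1,\phi)$ from below.

For every even $L\ge2$, there are laws $G,G'$ on $[-1,1]$ whose first $L$ moments agree and for which $\int|\delta|\,d(G-G')\ge c/L$. This is the dual form of Bernstein's theorem on polynomial approximation of $|\delta|$; see Cai and Low (2011).

Let $p,p'$ be the densities of their convolutions with $N(0,6/L)$, and let $\varphi$ be the density of that normal law. The Hermite expansion and $k!\ge(k/e)^k$ give
$$
\|p-p'\|_1^2\le\int\frac{(p-p')^2}\varphi=\sum_{k>L}\frac{\{\int\delta^k\,d(G-G')\}^2}{(6/L)^k\,k!}\le4\cdot2^{-L}.
$$
Let $F$ be the law of this normal variable clipped to $[-1,1]$. Clipping occurs with probability at most $2e^{-L/12}$. By (3), $\operatorname{LC}^2(G*F,G'*F)\le Ce^{-cL}$, which is at most $1/n$ for some even $L\le C\log n$. Theorem 3(b) gives $\mathcal R(1,\phi)\ge c/\log n$.

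**Part (b).** For the upper bound, let $\widehat\theta_1,\widehat\theta_2$ be the SML estimates with $k=1,2$ and $f=\zeta=1$. Both lie in $[-1,1]$, so Theorem 1 shows that $\widehat\theta_2-\widehat\theta_1^2$ has expected error at most $Cn^{-1/2}$.

For the lower bound, let $G$ and $G'$ be uniform on $\{\pm1/2\}$ and $\{\pm(1/2+u)\}$, respectively. Let $F$ have density $\cos^2(\pi y/2)$ on $[-1,1]$. The square root of this density is Lipschitz with compact support. Convexity of the squared Hellinger distance and (3) give $\operatorname{LC}(G*F,G'*F)\le Cu$. Lemma A.3 therefore applies with $u=cn^{-1/2}$.

Under $\mathbb P_h$, the treated effects have mean zero and second moment $v_h$, with $|v_1-v_{-1}|\ge c_0u$. Their squares lie in an interval of length at most $2u$. Consequently,
$$
\mathbb E_h\big[|\operatorname{Var}_P(\Delta)-v_h|\,\mathbf 1\{m\ge1\}\big]\le C(uN^{-1/2}+N^{-1})\le C/n .
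$$
We may restrict estimators to $[0,1]$, and $\Pr(m=0)=2^{-N}$. By (9), the minimax error is at least $cn^{-1/2}-C/n$. This proves (b) for $n\ge n_0$.

**Part (c).** On the circle of length $4b$, convolve the indicator of $[-2b,-\gamma/2]$ with the probability density proportional to $\cos^{2K}\{\pi x/(4b)\}$. The result is a trigonometric polynomial
$$
q(\delta)=\sum_{|k|\le K}q_k\,e^{\mathrm i\pi k\delta/(2b)},\qquad 0\le q\le1,\quad |q_k|\le1.
$$
The kernel has mass $\tau\le C\sqrt K e^{-cK\gamma^2}$ outside $(-\gamma/2,\gamma/2)$. Hence, on $[-1,1]$,
$$
\mathbf 1\{\delta\le-\gamma\}-\tau\le q(\delta)\le\mathbf 1\{\delta<0\}+\tau .
$$
By (11), the real part of $\sum_{|k|\le K}q_k\widehat a_{(0,k,0)}$ has expected distance at most $\tau+CKn^{-1/25}$ from the stated interval. Since $K$ is of order $\log n$, this is at most $C_\gamma n^{-c_\gamma}$. ∎
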